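\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}
\newtheorem{Assumptions}[Thm]{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hkappa}{\hat{\kappa}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{On the Necessity of the L\'evy Property\\ for Constant Optimal Portfolios}
\author{Claude}
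\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an exponential L\'evy model, a power utility investor with compact convex constraints and finite value function holds a constant portfolio and has an explicit deterministic propensity to consume. We study how far this extends to nondegenerate semimartingale models with at least two assets. For positive prices with arbitrary jumps, the statement holds for all negative exponents and all such constraints only if the returns form a L\'evy process. For utility from terminal wealth, we assume bounded jumps and that the characteristics have all exponential moments. Then constant portfolios are always optimal if and only if the returns are a L\'evy process or a random walk, run on a clock whose terminal value can be disclosed at time zero without changing this structure. No fixed exponential moment suffices: in a model of Heston type, all investors with negative exponents hold constant portfolios despite a hedging demand.
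\end{abstract}

\section{Introduction}

Independent and identically distributed returns make the policy of a power utility investor very simple. The fractions of wealth held in the assets are constant, and the fraction consumed is a function of time. This goes back to Merton~\cite{Merton}, Mossin~\cite{Mossin} and Samuelson~\cite{Samuelson}, and was proved for general exponential L\'evy models with convex constraints by Nutz~\cite{NutzLevy}. We ask how much the class of models in that theorem can be enlarged. There is some room, as the portfolio remains constant when a L\'evy process is run on an independent clock and utility comes from terminal wealth (see Kallsen and Muhle-Karbe~\cite{KMK}).

We give two answers, both for nondegenerate markets with at least two assets and for one fixed horizon. First, the full statement of~\cite{NutzLevy}, including the formula for the consumption, \emph{characterizes} L\'evy models among semimartingale models with positive prices. This needs no integrability. Second, we keep only the assertion that the portfolio is constant, for utility from terminal wealth. Assuming bounded jumps and all exponential moments, we find \emph{all} models in which it holds for every exponent and every compact convex constraint. They are time-changed L\'evy processes and random walks, and the only restriction on the clock concerns its terminal value. Infinitely many exponents force this structure. One exponent is enough for continuous prices, but not in the presence of jumps.

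The moment condition marks a real boundary. We construct stochastic volatility models, with an exponential moment of any prescribed order, in which every investor with a negative exponent holds a constant portfolio although Merton's formula fails.

The difficulty is that an optimal portfolio consists of a myopic part and a hedging part, and with a fixed horizon their variations might cancel. We remove the hedging part by looking at the portfolios which are exactly as good as the bank account. This yields identities that are polynomial in the exponent $p$. We continue them to $p=2,3,\dots$, where they no longer describe a risk-averse investor but determine the characteristics up to a scalar factor. A constant hedging demand remains possible, and we show that it is incompatible with the clock having all exponential moments. For the result with arbitrary jumps we expand around $p=-\infty$ instead.

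Section~\ref{se:prelim} fixes the notation and Section~\ref{se:main} states the two theorems. They are proved in Sections~\ref{se:proofCons} and~\ref{se:proofTerm}. Section~\ref{se:examples} contains the counterexamples, and earlier work is discussed in Section~\ref{se:lit}.

\section{Preliminaries}\label{se:prelim}

For $u,v\in\R^d$ we write $u\wedge v=uv^\top-vu^\top$, which vanishes if and only if $u,v$ are linearly dependent. A \emph{form} is a homogeneous polynomial on $\R^d$. We follow Jacod and Shiryaev~\cite{JS} for stochastic calculus.

\subsection{The Optimization Problem}

Let $T\in(0,\infty)$ and let $(\cF_t)_{t\in[0,T]}$ satisfy the usual conditions, with $\cF_0$ trivial. The returns are an $\R^d$-valued semimartingale $R$ with $R_0=0$, and the interest rate is zero. A \emph{constraint set} is a compact convex set $\sC\subset\R^d$ containing the origin. Let $\delta=1$ if there is intermediate consumption and $\delta=0$ if not. A strategy consists of a predictable $\sC$-valued portfolio $\pi$ and an optional propensity to consume $\kappa\geq0$ with $\int_0^T\kappa\,dt<\infty$. It is admissible if its wealth $X=\cE(\int\pi\,dR-\delta\int\kappa\,dt)$ is strictly positive. For $p\in(-\infty,0)\cup(0,1)$ and $U(x)=x^p/p$, the investor maximizes
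\[
 E\Big[\delta\int_0^TU(\kappa_tX_t)\,dt+U(X_T)\Big].
\]
A strategy is \emph{optimal} if the supremum is finite and the strategy attains it. The maximal conditional utility from time $t$ onward is $L_tU(X_t)$, where $L$ is the \emph{opportunity process}. For $\delta=0$ we write $X(\pi)$ for the wealth.

\subsection{Characteristics and Clocks}

Fix a cut-off function $h$ with $h(x)=x$ for $|x|\leq1$. Let $(b_t,c_t,F_t)$ be the differential characteristics of $R$ with respect to a predictable increasing process $K$. For a L\'evy triplet $(b,c,F)$, let $\sC^0=\{y: F[y^\top x<-1]=0\}$, and for $y\in\sC^0$ let
\[
 \Psi(p,y)=p\,y^\top b+\tfrac{p(p-1)}2\,y^\top cy+\int\big\{(1+y^\top x)^p-1-p\,y^\top h(x)\big\}F(dx)
\]
and $\fg(y)=\Psi(p,y)/p$. We write $\Psi_t,\fg_t,\sC^0_t$ for the triplet $(b_t,c_t,F_t)$. By It\^o's formula, $\Psi_t(p,\pi_t)$ is the drift rate of the stochastic logarithm of $X(\pi)^p$, for any real $p$. The result whose scope we study is the following case of \cite[Theorem~3.2]{NutzLevy}.

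\begin{Thm}[Nutz]\label{th:Nutz}
Let $R$ be a L\'evy process and $\sC$ a constraint set. Suppose that the value is finite, as is the case if $p<0$ or the jumps are bounded. Then $L$ is deterministic and there is an optimal strategy whose portfolio is a constant maximizer $\hpi$ of $\fg$ on $\sC\cap\sC^0$. If $\delta=1$, then
\begin{equation}\label{eq:kappa}
 \hkappa_t=a\big((1+a)e^{a(T-t)}-1\big)^{-1}
\end{equation}
for a constant $a$, read as $(1+T-t)^{-1}$ if $a=0$.
\end{Thm}

We say that $R$ has \emph{proportional characteristics} if its characteristics are $(bA,cA,dA\otimes F)$ for a deterministic triplet $(b,c,F)$ and a predictable increasing process $A$ with $A_0=0$. We then define the \emph{clock} $\Theta$ according to two cases.
\begin{itemize}
 \item[(W)] $c=0$, $0<F(\R^d)<\infty$ and $b=\int h\,dF$. Then $R$ is the sum of its jumps. We normalize $F(\R^d)=1$ and let $\Theta_t$ be the number of jumps up to time $t$.
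 \item[(L)] All other triplets. Then $A$ is continuous by \cite[II.2.9]{JS}, and we set $\Theta=A$.
\end{itemize}
This is the description by characteristics of a random walk, respectively a L\'evy process, run on the clock $\Theta$. In both cases $A$ is the compensator of $\Theta$. Put $\psi=\log(1+\Psi)$ in case (W) and $\psi=\Psi$ in case (L). For $\alpha\in\R$, the stochastic logarithm of $X(\pi)^pe^{-\alpha\Theta}$ has, with respect to $A$, the drift rate
\begin{equation}\label{eq:drift}
 e^{\psi(p,\pi)-\alpha}-1\ \text{ in case (W)},\qquad \psi(p,\pi)-\alpha\ \text{ in case (L)}.
\end{equation}

\subsection{Constraints That Reveal a Gradient}

For a closed ball $\sB$, let $\sC_\sB$ be the convex hull of $\{0\}\cup\sB$.

\begin{Lemma}\label{le:ball}
Let $G$ be a function which is $C^2$ near $y$, with $\nabla G(y)\neq0$, and strictly increasing along the segment $[0,z]$ for all $z$ near $y$. Let $\sB$ be a sufficiently small ball with $y\in\partial\sB$ and outer normal $\nabla G(y)$ at $y$. Then $y$ is the only maximizer of $G$ on $\sC_\sB$. If $y$ also maximizes a differentiable function $\tilde G$ on $\sB$, then $\nabla\tilde G(y)\wedge\nabla G(y)=0$.
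\end{Lemma}

\begin{proof}
By monotonicity, it suffices to maximize over $\sB$. If $r$ is the radius, then $\nabla G(y)^\top(z-y)\leq-|\nabla G(y)|\,|z-y|^2/(2r)$ on $\sB$, so the first claim follows from Taylor's formula. The second is the first-order condition on $\sB$.
\end{proof}

\section{Main Results}\label{se:main}

We begin with the converse of the full statement of Theorem~\ref{th:Nutz}.

\begin{Assumptions}\label{as:cons}\hspace{1em}
\begin{enumerate}[label=(\roman*)]
 \item $d\geq2$ and the prices are positive, i.e., $\Delta R^i>-1$ for all $i$.
 \item On a set of $(\omega,t)$ which is not $P\otimes K$-null, the L\'evy process $Z$ with triplet $(b_t,c_t,F_t)(\omega)$ has these properties: there is no $y\neq0$ for which $y^\top Z$ is nondecreasing, and $E[Z^i_1]\in(0,\infty]$ for some $i$.
\end{enumerate}
\end{Assumptions}

Condition (ii) asks that, some of the time, there is no immediate arbitrage, no asset is redundant, and some asset earns a risk premium.

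\begin{Thm}[$\delta=1$]\label{th:cons}
Let Assumptions~\ref{as:cons} hold. Suppose that for every $p<0$ and every constraint set there is an optimal strategy with $\hpi$ constant and $\hkappa$ deterministic. Then $R$ has proportional characteristics with deterministic $A$. If in addition each $\hkappa$ is of the form~\eqref{eq:kappa}, then $R$ is a L\'evy process.
\end{Thm}

We turn to the portfolio alone, with $\delta=0$. Let
\[
 \sP=\{p:\ \text{for every constraint set, some constant portfolio is optimal}\}.
\]
When $R$ has bounded jumps, let $B^R$ be its drift. We then take for $K$ the sum over $i$ of the variation of $(B^R)^i$ and the compensator of $[R^i]$.

\begin{Assumptions}\label{as:term}\hspace{1em}
\begin{enumerate}[label=(\roman*)]
 \item The jumps of $R$ are bounded by a constant.
 \item $R$ is not a martingale and does not take its values in a fixed line.
 \item $E[e^{\theta K_T}]<\infty$ for all $\theta>0$.
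\end{enumerate}
\end{Assumptions}

\begin{Thm}[$\delta=0$]\label{th:term}
Under Assumptions~\ref{as:term}, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
 \item $\sP$ is infinite.
 \item $\sP=(-\infty,0)\cup(0,1)$.
 \item $R$ has proportional characteristics. Moreover, in the filtration $\G$ given by $\cG_t=\bigcap_{s>t}(\cF_s\vee\sigma(\Theta_T))$ for $t<T$ and $\cG_T=\cF_T$, it is a semimartingale with proportional characteristics, with the same triplet and the same clock $\Theta$.
\end{enumerate}
If $R$ is continuous, they are also equivalent to $\sP\neq\emptyset$. Under these conditions, the portfolio $\hpi$ of Theorem~\ref{th:Nutz} for the triplet $(b,c,F)$ is optimal, and the value is $p^{-1}E[e^{\psi(p,\hpi)\Theta_T}]$.

If Assumption~\ref{as:term}(iii) holds only for some $\theta>0$, then (a) still implies that $R$ has proportional characteristics.
\end{Thm}

\begin{Remark}
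(a)~~Condition (c) covers i.i.d.\ returns in discrete time as well as independent clocks. It also allows the volatility to depend on past returns. For instance, its second part is void if $\Theta_T$ is deterministic.

(b)~~Neither part of Assumption~\ref{as:term}(ii) can be dropped. If $R$ is any martingale, $\hpi=0$ is optimal. If $R$ is any increasing scalar process satisfying (i) and (iii), $\hpi=\max\sC$ is optimal.

(c)~~In (a)$\Rightarrow$(c), Assumption~\ref{as:term}(iii) cannot be replaced by an exponential moment of any fixed order, even for continuous $R$ (Example~\ref{ex:heston}). With jumps, (a) cannot be replaced by $\sP\neq\emptyset$ (Example~\ref{ex:oneP}).

(d)~~We do not know whether Theorem~\ref{th:term} extends to unbounded jumps or to arbitrage-free scalar models, nor whether some finite number of exponents would suffice in (a).
\end{Remark}

\section{Proof of Theorem~\ref{th:cons}}\label{se:proofCons}

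\subsection{Reduction to Two Triplets}

We use the Bellman equation from \cite[Lemma~2.1, Theorem~3.2]{NutzBellman}. For $p<0$ and closed constraints, the existence of an optimal strategy $(\hpi,\hkappa)$ implies that $L>0$, that $\hkappa=L^{1/(p-1)}$ $P\otimes dt$-a.e., that $\hpi$ maximizes a certain function $g$ on $\sC\cap\sC^0_t$, and that the drift of $L$ is
\[
 (p-1)\int L^{p/(p-1)}\,dt-p\int g(\hpi)\,dK.
\]
Here $K$ is enlarged so that the joint characteristics of $(R,L)$ have densities, and
\begin{align*}
 g(y)={}&L_-y^\top\big(b_t+\tfrac{p-1}2c_ty\big)+y^\top c^{RL}+\int x'y^\top h(x)\,F^{R,L}(d(x,x'))\\
 &+\int(L_-+x')\big\{p^{-1}(1+y^\top x)^p-p^{-1}-y^\top h(x)\big\}F^{R,L}(d(x,x')).
\end{align*}
Under our hypothesis, $L$ is deterministic by right-continuity and $L_T=1$. Hence it has finite variation, $c^{RL}=0$ and $x'=\Delta L_t$. At a jump time of $L$ we have $c_t=0$ and $b_t=\int h\,dF_t$. It follows that $g=L_t\fg_t$. Thus the constant $\hpi$ minimizes $\Psi_t(p,\cdot)$ on $\sC\cap\sC_t^0$, $P\otimes K$-a.e., and
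\begin{equation}\label{eq:bellman}
 \Psi_t(p,\hpi)\,dK_t=L_t^{-1}\big((p-1)L_t^{p/(p-1)}\,dt-dL_t\big).
\end{equation}
These two statements do not depend on the choice of $K$.

Let $S=\{y\in[0,\infty)^d:\sum y^i<1\}$. We discard one nullset, outside of which $F_t$ is carried by $(-1,\infty)^d$ and the above minimality holds for $p=-1,-2,\dots$ and all sets $\sC_\sB$ with $\sB$ a rational ball in the interior of $S$. Among the remaining triplets, fix one as in Assumption~\ref{as:cons}(ii) and give it the index $0$. Give the index $1$ to any other.

\begin{Lemma}\label{le:twoTriplets}
The triplet with index $1$ is a nonnegative multiple of the triplet with index $0$.
\end{Lemma}

The theorem follows from this lemma. Indeed, the multiple $\alpha_t$ is the ratio of the values of $\operatorname{tr}c+\int\min(1,|x|^2)\,dF$ for the two triplets, so it is predictable and $K$-integrable. Thus $R$ has proportional characteristics with $A=\int\alpha\,dK$. The proof below also shows that $\Psi_0(p,\hpi)<0$ for some $p$ and $\sC$. For this choice, the left side of~\eqref{eq:bellman} is a nonzero constant times $dA$, so $A$ is deterministic. If~\eqref{eq:kappa} holds, then $L=\hkappa^{p-1}$ on $[0,T]$, and differentiation shows that the right side of~\eqref{eq:bellman} equals $(1-p)a\,dt$. Then $A$ is linear and $R$ is a L\'evy process by \cite[II.4.19]{JS}.

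\subsection{Proof of Lemma~\ref{le:twoTriplets}: Large Risk Aversion}

Let $p$ be a negative integer. The functions $\Psi_i(p,\cdot)$, $i=0,1$, are convex and continuous on $S$ and smooth in its interior. By approximation with rational balls, they have a common minimizer on $\sC_\sB$ for every closed ball $\sB$ in the interior. Lemma~\ref{le:ball}, applied to $-\Psi_0$, gives
\begin{equation}\label{eq:parallel}
 \nabla\Psi_0(p,y)\wedge\nabla\Psi_1(p,y)=0\quad\text{at interior points with }y^\top\nabla\Psi_0(p,y)<0.
\end{equation}
For $u\in O:=(0,\infty)^d$, let $k_i(u)=\log E[e^{-u^\top Z_1}]$, where $Z$ is the L\'evy process with triplet $i$. This function is finite and analytic on $O$, since the jumps are bounded below. Set
\[
 q_i(u)=u^\top\nabla^2k_i(u)\,u,\qquad r(u)=u^\top\nabla k_0(u).
\]
For the triplet $0$, no $y^\top Z$ with $y\neq0$ is deterministic, so $\nabla^2k_0$ is positive definite. Moreover, there is $u\in O$ with $E[u^\top Z_1]>0$. Then $s\mapsto k_0(su)$ is initially decreasing, and it tends to infinity because $P[u^\top Z_1<0]>0$. Therefore $O'=\{r<0\}$ is nonempty and $r(u^*)=0$ for some $u^*\in O$.

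Write $\eps=-1/p$ and $z=u^\top x$. For either triplet,
\[
 \nabla_u\big[\Psi(p,\eps u)\big]=-b+(1+\eps)cu+\int\big\{h(x)-x(1+\eps z)^{-1/\eps-1}\big\}F(dx).
\]
For fixed $u\in O$ and $x\in(-1,\infty)^d$, the number $z$ is bounded below and $|x|\leq C(1+|z|)$. For small $\eps$, the $\eps$-derivative of $(1+\eps z)^{-1/\eps-1}$ is bounded in absolute value by $C(|z|+z^2)(1+|z|)^{-3}$, and at $\eps=0$ it equals $e^{-z}(z^2/2-z)$. Dominated convergence yields
\[
 \nabla_u\big[\Psi_i(p,\eps u)\big]=\nabla k_i(u)+\tfrac\eps2\nabla q_i(u)+o(\eps).
\]
For $u\in O'$ and small $\eps$, the point $y=\eps u$ is therefore as in~\eqref{eq:parallel}; in particular, $\Psi_0(p,y)<0$ by convexity. The terms of orders $0$ and $1$ in~\eqref{eq:parallel} give
\[
 \nabla k_0\wedge\nabla k_1=0,\qquad \nabla k_0\wedge\nabla q_1+\nabla q_0\wedge\nabla k_1=0\qquad\text{on }O'.
\]
By the first identity, $k_1=\phi(k_0)$ on a small open set, with $\phi$ analytic. There $q_1=\phi'(k_0)q_0+\phi''(k_0)r^2$, and the second identity becomes
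\[
 \phi''(k_0)\,r\,\nabla k_0\wedge\nabla r=0.
\]
Suppose that $\phi''\not\equiv0$. Then $\nabla k_0\wedge\nabla r=0$ on all of $O$ by analyticity. Near $u^*$ we have $u^\top\nabla r=r+q_0>0$. Thus $\{r=0\}$ is a hypersurface there, and $\nabla k_0$ is a multiple of $\nabla r$. Taking the product with $u$ shows that this multiple is zero on the hypersurface. As $d\geq2$, the strictly convex function $k_0$ has more than one critical point, which is impossible.

Hence $k_1=\alpha k_0+\beta$ on $O$ for constants $\alpha,\beta$. Letting $u\to0$ gives $\beta=0$, and convexity gives $\alpha\geq0$. A law is determined by its Laplace transform on an open set, so the lemma follows. \qed

\section{Proof of Theorem~\ref{th:term}}\label{se:proofTerm}

Rescaling $R$ and the constraints, we may assume $|\Delta R|\leq1$. Let $\Xi=\sup_t|R_t|+\sum_i[R^i]_T$.

\begin{Lemma}\label{le:moments}
If $K_T$ has some (all) exponential moments, then so does $\Xi$. The same holds for $\Theta_T$ if $R\not\equiv0$ has proportional characteristics.
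\end{Lemma}

\begin{proof}
Let $N$ be a square-integrable martingale with $N_0=0$ and $|\Delta N|\leq2$, and let $\gamma(\lambda)=\lambda^2e^{2|\lambda|}$. Then $\exp(\lambda N-\gamma(\lambda)\langle N\rangle)$ is a supermartingale, so $E[e^{\lambda N_T}]^2\leq E[e^{\gamma(2\lambda)\langle N\rangle_T}]$ by the Cauchy--Schwarz inequality. Doob's inequality then gives the exponential moments of $\sup|N|$. We apply this to the martingale parts of $R^i$, $[R^i]$ and $\Theta$. Their brackets, and the corresponding drifts, are bounded by multiples of $K_T$.
\end{proof}

\subsection{The Ranking of Constant Portfolios}

In this subsection and the next, we only use $E[e^{\theta\Xi}]<\infty$ for some $\theta>0$. For $y\in\mathbb C^d$ with $|y|\leq1/2$, set
\[
 \Lambda_t(y)=y^\top R_t-\tfrac12y^\top[R^c]_t\,y+\sum_{s\leq t}\big\{\log(1+y^\top\Delta R_s)-y^\top\Delta R_s\big\}.
\]
Then $|\Lambda_t(y)|\leq|y|\,\Xi$, and $X(y)=e^{\Lambda(y)}$ for real $y$. For fixed $t$, we use a regular conditional distribution to define
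\[
 H_t(p,y)=E\big[e^{p(\Lambda_T(y)-\Lambda_t(y))}\,\big|\,\cF_t\big].
\]
Almost surely, $H_t$ is holomorphic on $\{|y|<1/2,\ 2|p||y|<\theta\}$. Since $\Lambda(0)=0$, its Taylor coefficients at $y=0$ are \emph{polynomials} in $p$. Gradients below refer to $y$.

\begin{Lemma}\label{le:ranking}
Let $p\in\sP$. Then $m:=E[R_T]\neq0$, and for each $t$, almost surely,
\begin{equation}\label{eq:ranking}
 \nabla H_t(p,\cdot)\wedge\nabla H_0(p,\cdot)\equiv0.
\end{equation}
If $\sP$ is infinite, \eqref{eq:ranking} holds for all $p\in\R$.
\end{Lemma}

\begin{proof}
The expected utility of a constant $y$ is $G(y)=H_0(p,y)/p$, and $\nabla G(0)=m$. As $R$ is not a martingale, there are $t$, an event $D\in\cF_t$ and a unit vector $v$ such that $\gamma:=E[1_D\,v^\top(R_T-R_t)]>0$. The portfolio $\eps v1_{D\times(t,T]}$ has expected utility $1/p+\eps\gamma+o(\eps)$. If $m=0$, the constants in the ball of radius $\eps$ around the origin only achieve $1/p+O(\eps^2)$, contradicting $p\in\sP$.

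Thus $m\neq0$, and Lemma~\ref{le:ball} applies to $G$ at every small $y$ with $y^\top m>|y||m|/2$. The constant optimal portfolio for $\sC_\sB$ must be $y$. Switching from $y$ to $z\in\sB$ at time $t$, on any event in $\cF_t$, cannot increase the expected utility. Hence $H_t(p,z)/p\leq H_t(p,y)/p$ a.s., and by continuity this holds for all $z\in\sB$ simultaneously. So the two gradients are linearly dependent at $y$. Using countably many such $y$ and analyticity, we obtain~\eqref{eq:ranking}.

Finally, the Taylor coefficients of the left side of~\eqref{eq:ranking} are polynomials in $p$. If they have infinitely many zeros, they vanish.
\end{proof}

\subsection{Proportionality of the Characteristics}

We treat two situations together. If $\sP$ is infinite, let $I=\{2,3,\dots\}$. If $R$ is continuous and we only know one $p\in\sP$, let $I=\{p\}$.

For $p\in I$, let $\Sigma_p$ be a small connected neighborhood of $0$ in the real hypersurface $\{H_0(p,\cdot)=1\}$; we shrink it when necessary. Its tangent space at $0$ is $m^\perp$. By~\eqref{eq:ranking}, $H_t(p,\cdot)$ is constant on $\Sigma_p$, hence equal to $1$. In other words,
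\begin{equation}\label{eq:mart}
 X(y)^p\text{ is a martingale for all }p\in I\text{ and }y\in\Sigma_p.
\end{equation}
The next lemma, with $Q=P$, proves the last assertion of Theorem~\ref{th:term}.

\begin{Lemma}\label{le:rigid}
There are a triplet $(b,c,F)$ with $b\neq0$ and a process $\Theta$ with the following property. Under every $Q\sim P$ for which~\eqref{eq:mart} holds, $R$ has proportional characteristics with this triplet and the clock $\Theta$.
\end{Lemma}

\begin{proof}
To a triplet whose L\'evy measure is carried by the unit ball, we associate the forms
\[
 \mu_1(y)=y^\top b,\quad \mu_2(y)=y^\top cy+\int(y^\top x)^2F(dx),\quad \mu_k(y)=\int(y^\top x)^kF(dx)\ \ (k\geq3).
\]
They determine the triplet, since they give all moments of the compactly supported measure $|x|^4F(dx)$. Moreover,
\begin{equation}\label{eq:binom}
 \Psi(p,\cdot)=\sum_{k\geq1}\binom pk\mu_k.
\end{equation}
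Let $\sV$ be the vector space of all sequences $(\mu_k)$, with $\mu_k$ a form of degree $k$, for which the sum in~\eqref{eq:binom} vanishes on $\Sigma_p$ near $0$, for each $p\in I$. In the second situation we also require $\mu_k=0$ for $k\geq3$, so the sums are always finite. If~\eqref{eq:mart} holds under $Q$, the drift of $X(y)^p$ vanishes. Using countably many $y$, we see that almost all differential $Q$-characteristics of $R$ give elements of $\sV$.

\emph{Step 1: No nonzero form vanishes on $\Sigma_p$ near $0$.} Write $\Sigma_p$ as a graph $\{v+f(v)m\}$ over a small ball in $m^\perp$, where $f(v)=O(|v|^2)$. Suppose that $f\equiv0$ near $0$. Then for any element of $\sV$, each homogeneous term in~\eqref{eq:binom} vanishes on $m^\perp$. In particular, $\mu_1$ and $\mu_2$ do. This implies $v^\top R\equiv0$ for all $v\in m^\perp$, contrary to Assumption~\ref{as:term}(ii).

Now let a form $\mu$ vanish on the graph, and take $v$ with $f(v)\neq0$. By homogeneity, $\mu(v+sm)=0$ for $s=f(\lambda v)/\lambda$ and $\lambda\in(0,1]$. These values fill a nontrivial interval, so $\mu(v+sm)=0$ for all $s$. Such $v$ form a nonempty open set, and hence $\mu=0$.

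\emph{Step 2: $\dim\sV\leq1$.} For an element of $\sV$, tangency at $0$ shows that $\mu_1$ is a multiple of $y\mapsto y^\top m$. If $\mu_1=0$, then Step~1 with $p=2,3,\dots$ gives $\mu_2=0$, $\mu_3=0$, and so on. In the second situation, only $\mu_2=0$ is needed, and this follows from the given $p$.

\emph{Step 3: The triplet.} Since $R\not\equiv0$, some differential triplet $(b,c,F)$ under $P$ gives a nonzero element of $\sV$. It has $\mu_1\neq0$ by Step~2 and then $\mu_2\neq0$ by Step~1. Under $Q$, the sequence of forms at almost every $(\omega,t)$ is a multiple of this one. The factor is $b_t^\top b/|b|^2$, which is predictable and integrable. It is nonnegative because the forms $\mu_2$ are. So the $Q$-characteristics are proportional, with this triplet and some process $A^Q$.

\emph{Step 4: The clock.} In case (W), $\Theta$ is a function of the path. In case (L), we recover $A^Q$ in a way that does not depend on $Q$. If $c\neq0$, the continuous part of $[R]$ is $cA^Q$. If $F$ is infinite, the number of jumps larger than $\eps$ up to time $t$, divided by $F[|x|>\eps]$, converges to $A^Q_t$ in probability by Lenglart's inequality. Otherwise $R-\sum\Delta R=(b-\int x\,dF)A^Q$, and this vector is nonzero.
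\end{proof}

\subsection{Exclusion of a Constant Hedging Demand}

From now on, Assumption~\ref{as:term}(iii) is in force. By Lemma~\ref{le:moments}, anything bounded by $Ce^{C(\Xi+\Theta_T)}$ has all moments. Together with~\eqref{eq:drift}, this shows that
\[
 D(p,y):=X(y)^pe^{-\psi(p,y)\Theta}
\]
is a martingale for real $p$ and $|y|\leq1/2$. For $p\in I$ we have $\nabla\psi(p,0)=pb\neq0$, and $\psi(p,y)=0$ implies $H_0(p,y)=1$. Hence $\Sigma_p$ coincides with $\{\psi(p,\cdot)=0\}$ near the origin.

\begin{Lemma}\label{le:tail}
Let $p\in I$, $y\in\Sigma_p$, $D=X(y)^p$, and let $j\geq1$ be an integer. Suppose that a constant $\chi$ satisfies, for all $t$,
\[
 E\big[(D_T/D_t-1)(\Theta_T-\Theta_t)^j\,\big|\,\cF_t\big]=\chi\,E[\Theta_T-\Theta_t\,|\,\cF_t].
\]
Then $\chi=0$.
\end{Lemma}

\begin{proof}
Let $a\geq0$, an integer in case (W). Let $\sigma$ be the first time at which $\Theta\geq a$, or $T$ if there is none. Set $V=D_T/D_\sigma$ and $\tau=\Theta_T-\Theta_\sigma=(\Theta_T-a)^+$. Approximating $\sigma$ from above by stopping times with finitely many values, we obtain
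\begin{equation}\label{eq:tail}
 E[V]=1,\qquad E[(V-1)\tau^j]=\chi E[\tau].
\end{equation}
The constants $C,k$ below do not depend on $a$. Note also that $P[\Theta_T>0]>0$.

\emph{Case (L).} Let $\gamma=|\psi(2p,y)|/2$, $\tilde V=Ve^{-\gamma\tau}$ and $w=e^{\gamma\tau}-1$. Optional sampling for $D(2p,y)$ gives $E[\tilde V^2]\leq1$. Thus $s=\|\tilde V-1\|_2$ satisfies
\[
 s^2\leq2E[V-\tilde V]=2E[\tilde Vw]\leq2E[w]+2s\|w\|_2,
\]
and so $s^2\leq4E[w]+4E[w^2]$. Let $\Phi=\tau^2e^{k\tau}$. For large $k$, each of $w-\gamma\tau$, $w^2$, $w\tau^j$ and $(1+w)^2\tau^{2j}$ is at most $C\Phi$. Inserting $V-1=(\tilde V-1)(1+w)+w$ into~\eqref{eq:tail}, we find
\[
 |\chi|\,E[\tau]\leq C\big(E[\tau]+E[\Phi]\big)^{1/2}E[\Phi]^{1/2}+CE[\Phi].
\]
If $\chi\neq0$, there is therefore $\eps>0$ such that $E[\Phi]\geq\eps E[\tau]$ for all $a$. We multiply by $e^{\lambda a}$, where $\lambda>k$, and integrate over $a\geq0$:
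\[
 \frac2{(\lambda-k)^3}\,E\big[e^{\lambda\Theta_T}\big]\geq\frac\eps{\lambda^2}\,E\big[e^{\lambda\Theta_T}-1-\lambda\Theta_T\big].
\]
All expectations are finite, so this fails for large $\lambda$.

\emph{Case (W).} Here $V\leq C^\tau$, and $V=1$ on $\{\tau=0\}$. By~\eqref{eq:tail}, for large $k$,
\[
 |\chi|\,E[\tau]=\big|E[(V-1)(\tau^j-1)]\big|\leq E\big[e^{k\tau}1_{\{\tau\geq2\}}\big].
\]
We multiply by $e^{\lambda a}$ and sum over $a=0,1,\dots$ to get
\[
 |\chi|\,e^{-\lambda}E\big[e^{\lambda\Theta_T}-1\big]\leq E\big[e^{\lambda\Theta_T}\big]\sum_{n\geq2}e^{(k-\lambda)n}.
\]
Letting $\lambda\to\infty$ shows $\chi=0$.
\end{proof}

\begin{Lemma}\label{le:induction}
For $j=0,1,\dots$, let $Q_j$ be the probability with $P$-density proportional to $1+\Theta_T^j$. Under $Q_j$, the process $R$ has proportional characteristics with the triplet $(b,c,F)$ and the clock $\Theta$.
\end{Lemma}

\begin{proof}
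The case $j=0$ is known. Let $j\geq1$ and assume the claim for all $i<j$. Fix $p\in I$ and $t$, suppress $p$ in the notation, and set
\[
 J^i_t(y)=E\Big[\frac{D_T(y)}{D_t(y)}(\Theta_T-\Theta_t)^i\,\Big|\,\cF_t\Big],\qquad\text{so that}\qquad H_t=\sum_{i\geq0}\frac{\psi^i}{i!}J^i_t.
\]
Almost surely, these functions are holomorphic on a deterministic neighborhood of $0$, and the series converges uniformly there.

For $i<j$, the process $D(y)$ is a $Q_i$-martingale by the induction hypothesis and~\eqref{eq:drift}. Bayes' rule gives
\begin{equation}\label{eq:bayes}
 E[D_T(y)\Theta_T^i\,|\,\cF_t]=D_t(y)E[\Theta_T^i\,|\,\cF_t].
\end{equation}
By the binomial formula, $J^i_t$ does not depend on $y$ for $i<j$.

Take local coordinates near $0$ of which $\psi$ is the first. Let $\partial_\psi$ be the first partial derivative and $\partial$ any other. Then
\[
 \partial_\psi H_t=J^1_t+O(\psi),\qquad \partial H_t=\frac{\psi^j}{j!}\,\partial J^j_t+O(\psi^{j+1}).
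\]
By~\eqref{eq:ranking}, $\partial H_t\,\partial_\psi H_0=\partial H_0\,\partial_\psi H_t$. Dividing by $\psi^j$ and letting $\psi\to0$, we obtain
\[
 J^1_0\,\partial J^j_t=J^1_t\,\partial J^j_0\quad\text{on }\Sigma_p,
\]
where $J^1_0>0$. If $j\geq2$, the functions $J^1_0,J^1_t$ are constant and we integrate along $\Sigma_p$. If $j=1$, the identity says that $J^1_t/J^1_0$ is constant on $\Sigma_p$. In both cases, for $y\in\Sigma_p$,
\[
 J^j_t(y)-J^j_t(0)=\chi(y)J^1_t(0),\qquad\text{where }\chi(y)=\frac{J^j_0(y)-J^j_0(0)}{J^1_0(0)}.
\]
Lemma~\ref{le:tail} yields $\chi(y)=0$. So for $y\in\Sigma_p$, where $D(y)=X(y)^p$, the identity~\eqref{eq:bayes} holds also for $i=j$. This is~\eqref{eq:mart} under $Q_j$, and Lemma~\ref{le:rigid} completes the induction.
\end{proof}

We can now deduce (c). Let $\mu_k$ be the forms of $(b,c,F)$, and for $y\in\R^d$ let
\[
 Y^1=y^\top R,\qquad Y^2=[y^\top R],\qquad Y^k=\sum(y^\top\Delta R)^k\quad(k\geq3).
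\]
By Lemmata~\ref{le:moments} and~\ref{le:induction}, $N=Y^k-\mu_k(y)\Theta$ is a martingale under every $Q_j$. For $s<t$ and $B\in\cF_s$, the signed measure $E[1_B(N_t-N_s)1_{\{\Theta_T\in\,\cdot\,\}}]$ therefore has vanishing moments. Its Laplace transform is entire, so the measure is zero. By right-continuity, $N$ is a $\G$-martingale.

In particular, $R$ is a $\G$-semimartingale. Let $A'$ be the $\G$-compensator of $\Theta$, which is $\Theta$ itself in case (L). Then $Y^k$ has the $\G$-drift $\mu_k(y)A'$ for all $k$ and $y$. As the forms determine the triplet, the $\G$-characteristics are $(bA',cA',dA'\otimes F)$. We have shown that (c) follows from (a), and from $\sP\neq\emptyset$ if $R$ is continuous.

\subsection{Verification}

It remains to prove that (c) implies (b) and the formula for the value. Fix $p$ and $\sC$. Let $\hpi$ be as in Theorem~\ref{th:Nutz} for the triplet $(b,c,F)$. It is admissible because $F[\hpi^\top x\leq-1]=0$, and $\psi^*=\psi(p,\hpi)$ is finite.

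We work in $\G$. An admissible $\pi$ is bounded, so its wealth is the same in both filtrations. It takes values in $\sC\cap\sC^0$, $P\otimes A'$-a.e. We also note that a stochastic exponential as in~\eqref{eq:drift} whose jump factors are bounded has an integrable supremum on each event $\{\Theta_T\leq k\}\in\cG_0$. Indeed, on this event it is bounded in case (W), while in case (L) its stochastic logarithm has bounded jumps, drift and bracket.

Let $p\in(0,1)$. By~\eqref{eq:drift}, $X(\pi)^pe^{-\psi^*\Theta}$ is a positive local supermartingale. For $\pi=\hpi$, it is a martingale on each $\{\Theta_T\leq k\}$. Hence $E[X_T(\pi)^p|\cG_0]\leq e^{\psi^*\Theta_T}$, with equality for $\hpi$. The right side is integrable by Lemma~\ref{le:moments}.

Let $p<0$. Since $X(\hpi)^pe^{-\psi^*\Theta}$ is a positive local martingale, $E[X_T(\hpi)^p|\cG_0]\leq e^{\psi^*\Theta_T}$. We show the reverse inequality for every admissible $\pi$. For $n\geq2$, let $Z^n\leq X(\pi)^p$ be obtained by capping each jump factor $(1+\pi^\top\Delta R)^p$ at $n$. Define $\psi_n$ like $\psi(p,\cdot)$, with the same cap in the integral. The functions $\psi_n$ are continuous on the compact set $\sC\cap\sC^0$ and increase to $\psi(p,\cdot)$, so their minima $\psi_n^*$ increase to $\psi^*$. As in~\eqref{eq:drift}, $Z^ne^{-\psi_n^*\Theta}$ is a local submartingale, hence a submartingale on each $\{\Theta_T\leq k\}$. Thus
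\[
 E[X_T(\pi)^p\,|\,\cG_0]\geq e^{\psi_n^*\Theta_T}\to e^{\psi^*\Theta_T}.
\]
In both cases $\hpi$ is optimal, with the stated value. \qed

\section{Counterexamples}\label{se:examples}

The first example realizes the constant hedging demand that was excluded in Lemma~\ref{le:tail}. Its clock stops at a first passage time of a drifted Brownian motion correlated with the returns.

\begin{Example}[$\delta=0$]\label{ex:heston}
\emph{For every $\theta>0$ there is a continuous model with an equivalent local martingale measure which satisfies Assumptions~\ref{as:term}(i),(ii), $E[e^{\theta K_T}]<\infty$ and $(-\infty,0)\subseteq\sP$, but not (c).}

Let $d\geq2$, $b\in\R^d\setminus\{0\}$ and $0<\xi\leq1/|b|$. Let $W$ and $W'$ be Brownian motions in $\R^d$ and $\R$ with $d\langle W,W'\rangle=\varrho\,dt$, where $0<|\varrho|\leq1$. Consider
\[
 dR_t=bv_t\,dt+\sqrt{v_t}\,dW_t,\qquad dv_t=\frac\xi{T-t}\sqrt{v_t}\,dW'_t,\quad v_0=1.
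\]
The process $v$ is Feller's driftless diffusion on the time scale $\int_0^t(T-s)^{-2}ds$, which diverges. It is therefore absorbed at zero before $T$. With $A=\int v\,dt$, the process $V_t=(T-t)v_t\geq0$ satisfies
\begin{equation}\label{eq:V}
 V=T-A+\xi\int\sqrt v\,dW',\qquad V_T=0.
\end{equation}
As $\exp(\xi^{-2}(V+A/2))$ is a positive local martingale, $E[e^{A_T/(2\xi^2)}]<\infty$. Since $K=(d+\sum|b^i|)A$, the required moment is finite for small $\xi$. By~\eqref{eq:V},
\[
 E[(R_T-bA_T)A_T]=\xi\varrho\,E[A_T]\neq0.
\]
Under (c), $R-bA$ would be a square-integrable $\G$-martingale, orthogonal to the $\cG_0$-measurable variable $A_T$. So (c) fails.

We claim that for constants $\alpha\in\R^d$ and $\beta\in\R$,
\begin{equation}\label{eq:true}
 N=\cE\Big(\int\sqrt v\,(\alpha^\top dW+\beta\,dW')\Big)\text{ is a martingale if }\xi(\varrho^\top\alpha+\beta)\leq1.
\end{equation}
Indeed, stop when $A$ reaches $n$. The stopped process $N$ is a martingale and defines a probability $Q^n$. Up to this time, $V=T-\gamma A+\xi M$, where $\gamma=1-\xi(\varrho^\top\alpha+\beta)\geq0$ and $M$ is a continuous $Q^n$-local martingale with bracket $A$. Thus $M\geq-T/\xi$. By the Dambis--Dubins--Schwarz theorem, $Q^n[A_T\geq n]$ is at most the probability that a Brownian motion stays above $-T/\xi$ on $[0,n]$. Hence $E[N_T]\geq Q^n[A_T<n]\to1$, as claimed. The choice $(\alpha,\beta)=(-b,0)$ gives the martingale measure.

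Now fix $p<0$ and a constraint set $\sC$. For $\lambda\in\R$, let
\[
 \fg_\lambda(y)=y^\top(b-\lambda\xi\varrho)+\tfrac{p-1}2|y|^2,\qquad f(\lambda)=\lambda+\tfrac12\xi^2\lambda^2+p\max_\sC\fg_\lambda.
\]
The maximizer $\pi_\lambda$ is the projection of $(b-\lambda\xi\varrho)/(1-p)$ onto $\sC$, and $f$ is $C^1$ with $f'(\lambda)=1+\xi^2\lambda-p\xi\varrho^\top\pi_\lambda$. We have $f(0)\leq0$ and $f(\infty)=\infty$. Let $\lambda\geq0$ be the largest zero of $f$, so that $f'(\lambda)\geq0$. Set
\[
 \hpi=\pi_\lambda,\qquad\hX=X(\hpi),\qquad Y=\hX^{p-1}e^{-\lambda V}.
\]
By It\^o's formula, the stochastic logarithm of $X(\pi)Y$ has the drift rate
\[
 f(\lambda)+(\pi-\hpi)^\top\nabla\fg_\lambda(\hpi)\leq0
\]
with respect to $A$. So $X(\pi)Y$ is a supermartingale for every admissible $\pi$. Moreover, $\hX Y/Y_0$ is the process in~\eqref{eq:true} with $(\alpha,\beta)=(p\hpi,-\lambda\xi)$, and the condition there reads $f'(\lambda)\geq0$. Hence $\hX Y$ is a martingale. As $Y_T=U'(\hX_T)$, concavity yields
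\[
 E[U(X_T(\pi))]\leq E[U(\hX_T)]+E[Y_T(X_T(\pi)-\hX_T)]\leq E[U(\hX_T)].
\]
Thus the constant $\hpi$ is optimal.

The bound $\max_\sC\fg_\lambda\leq|b-\lambda\xi\varrho|^2/(2-2p)$ and $|p|/(1-p)<1$ show that $\lambda$ is bounded uniformly in $\sC$. If $\sC$ is a large ball around the origin, then $f(0)<0$, so $\lambda>0$ and
\[
 \hpi=\frac b{1-p}-\frac{\lambda\xi}{1-p}\,\varrho.
\]
This is Merton's portfolio plus a nonzero constant hedging demand.
\end{Example}

The second example uses a symmetry which is available for one exponent at a time.

\begin{Example}[$\delta=0$]\label{ex:oneP}
\emph{For every $p\in(-\infty,0)\cup(0,1)$ there is a model satisfying Assumptions~\ref{as:term}, with $p\in\sP$, whose characteristics are not proportional.}

Let $d\geq2$, let $e$ be a unit vector, and let $\nu$ be the uniform distribution on the sphere $\{|z|=1/3\}$. Let $Z^{(1)}$ be a Brownian motion with drift $(1-p)e$. Let $Z^{(2)}$ be an independent compound Poisson process whose L\'evy measure is the image of $(1-e^\top z)^p\nu(dz)$ under $z\mapsto z/(1-e^\top z)$. Its jumps have norm at most $1/2$. Up to additive constants, the two functions $\fg$ are
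\[
 -\tfrac{1-p}2|y-e|^2\qquad\text{and}\qquad p^{-1}\int\big(1+(y-e)^\top z\big)^p\,\nu(dz),
\]
the second being defined for $|y-e|\leq3$. Both are strictly concave and depend only on $|y-e|$. On any constraint set, both are therefore maximized by the projection $\hpi$ of $e$; note that $|\hpi-e|\leq1$.

Let $R$ have the increments of $Z^{(1)}$ on $[0,T/2]$ and those of $Z^{(2)}$ on $(T/2,T]$. By Theorem~\ref{th:Nutz} for $Z^{(2)}$, there is a constant $\ell>0$ such that $E[U(X_T(\pi))|\cF_{T/2}]\leq\ell\,U(X_{T/2}(\pi))$, with equality for $\hpi$. By the same theorem for $Z^{(1)}$, the expectation of the right side is maximized by $\hpi$. Hence $p\in\sP$, although $R$ is a diffusion on the first interval and a pure jump process on the second. By Theorem~\ref{th:term}, the set $\sP$ is finite in this model.
\end{Example}

\section{Related Literature}\label{se:lit}

The function $\fg$ and Theorem~\ref{th:Nutz} are taken from Nutz~\cite{NutzLevy}, where the earlier results for special L\'evy models are surveyed. The reduction in Section~\ref{se:proofCons} rests on his Bellman equation~\cite{NutzBellman}.

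The closest extension beyond L\'evy models is due to Kallsen and Muhle-Karbe~\cite{KMK}. Without constraints, they show that the optimal portfolio is myopic when the returns have independent increments conditionally on a factor process. For a L\'evy process on an independent clock, it is then constant. \v Cern\'y and Ruf~\cite{CernyRuf} recently simplified the assumptions of that result. Our verification follows the idea in~\cite{KMK} of enlarging the filtration at time zero, but only the single variable $\Theta_T$ is disclosed. These works give sufficient conditions. We are not aware of an earlier result which derives the L\'evy structure from the constancy of optimal portfolios.

The classical converse results concern the preferences. Mossin~\cite{Mossin} and Hakansson~\cite{Hakansson} identify the utility functions that lead to myopic policies, and Cox, Hobson and Ob\l\'oj~\cite{CHO} recover utility functions from observed policies. On the side of the returns, Ross~\cite{Ross} characterizes the one-period distributions that permit fund separation. That is a comparison across investors, whereas ours is across dates and states.

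The model in Example~\ref{ex:heston} is a time-inhomogeneous variant of the one by Heston~\cite{Heston}. The exponential-affine form of its solution is the usual one for such models; see, e.g., Kraft~\cite{Kraft}. Constant hedging demands are familiar from stationary problems with infinite horizon, as in Chacko and Viceira~\cite{ChackoViceira}. In the example they occur with a finite horizon, and the portfolios are constant for all negative exponents and all constraint sets in the same market.

\begin{thebibliography}{99}\small

\bibitem{CernyRuf}
A.~\v Cern\'y and J.~Ruf. On integrability of local utility maximizing strategies. {\em Preprint arXiv:2610.17915}, 2026.

\bibitem{ChackoViceira}
G.~Chacko and L.~M. Viceira. Dynamic consumption and portfolio choice with stochastic volatility in incomplete markets. {\em Rev. Financ. Stud.}, 18(4):1369--1402, 2005.

\bibitem{CHO}
A.~M.~G. Cox, D.~Hobson, and J.~Ob\l\'oj. Utility theory front to back: inferring utility from agents' choices. {\em Int. J. Theor. Appl. Finance}, 17(3), 2014.

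\bibitem{Hakansson}
N.~H. Hakansson. On optimal myopic portfolio policies, with and without serial correlation of yields. {\em J. Bus.}, 44(3):324--334, 1971.

\bibitem{Heston}
S.~L. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. {\em Rev. Financ. Stud.}, 6(2):327--343, 1993.

\bibitem{JS}
J.~Jacod and A.~N. Shiryaev. {\em Limit Theorems for Stochastic Processes}. Springer, Berlin, 2nd edition, 2003.

\bibitem{KMK}
J.~Kallsen and J.~Muhle-Karbe. Utility maximization in models with conditionally independent increments. {\em Ann. Appl. Probab.}, 20(6):2162--2177, 2010.

\bibitem{Kraft}
H.~Kraft. Optimal portfolios and Heston's stochastic volatility model: an explicit solution for power utility. {\em Quant. Finance}, 5:303--313, 2005.

\bibitem{Merton}
R.~C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. {\em Rev. Econom. Statist.}, 51:247--257, 1969.

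\bibitem{Mossin}
J.~Mossin. Optimal multiperiod portfolio policies. {\em J. Bus.}, 41(2):215--229, 1968.

\bibitem{NutzBellman}
M.~Nutz. The Bellman equation for power utility maximization with semimartingales. {\em Ann. Appl. Probab.}, 22(1):363--406, 2012.

\bibitem{NutzLevy}
M.~Nutz. Power utility maximization in constrained exponential L\'evy models. {\em Math. Finance}, 22(4):690--709, 2012. Numbering as in arXiv:0912.1885.

\bibitem{Ross}
S.~A. Ross. Mutual fund separation in financial theory: the separating distributions. {\em J. Econom. Theory}, 17(2):254--286, 1978.

\bibitem{Samuelson}
P.~A. Samuelson. Lifetime portfolio selection by dynamic stochastic programming. {\em Rev. Econom. Statist.}, 51(3):239--246, 1969.

\end{thebibliography}
\end{document}
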